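\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\title{Two Folds and a Switch:\\
A Short Proof of the Alignment Verification Trilemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\maketitle

\begin{abstract}
Agarwal's trilemma says that no verifier of AI alignment is at once sound,
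complete and tractable. We give a short proof of both barriers behind it.
One formula switches an aligned ReLU network to bad behaviour wherever a
trigger fires. For the \emph{semantic barrier}
(Theorem~\ref{thm:semantic}), the trigger is two chains of absolute values
in one real variable, with no encoding of Boolean variables or clauses.
For the \emph{statistical barrier} (Theorem~\ref{thm:statistical}), it is
a single bump. The Turing-complete case is the classical diagonal
argument. For feedforward networks the printed statement needs a
correction, since some objectives satisfy its assumptions and have a
perfect verifier. We prove it under the original assumptions for every
linear specification, where this is best possible, and under one explicit
condition for a much larger class of objectives. The same trigger shows
that verification on $[0,1]$ is NP-hard at width three, a case left open
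by the closest earlier proof.
\end{abstract}

\section{Introduction}
\label{sec:intro}

How much machinery does it take to show that alignment cannot be
certified?

Agarwal~\cite{agarwal} fixes an input domain and an alignment objective,
and argues that no verifier is sound, complete and tractable. The argument
rests on two barriers. The \emph{semantic} barrier concerns verifiers that
read the parameters: their task is NP-hard for ReLU networks and
undecidable for Turing-complete architectures. The \emph{statistical}
barrier concerns verifiers that only observe outputs: they see too few.

Most of the work lies in the NP-hardness claim, which \cite{agarwal}
delegates to Katz et al.~\cite{katz}. Their reduction, like its shorter
successors, spends one input coordinate on each Boolean variable. It
therefore gives no hardness for a fixed objective on a fixed domain. The
closest proof we know that does fix the domain~\cite{bournez} extracts
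assignments from the digits of a real number, evaluates clauses on them,
and filters out malformed inputs with a fractal gadget.

All of these steps can be replaced by one identity. If $c_1,\dots,c_n$
decrease fast enough, then
\[
 \bigl|\cdots\bigl|\,\bigl|\,|t|-c_1\bigr|-c_2\bigr|\cdots-c_n\bigr|
 =\dist\bigl(t,\{\pm c_1\pm\dots\pm c_n\}\bigr).
\]
This holds for every real $t$, so no input is malformed. The sum of two
such expressions has a zero exactly when two sets of signed sums meet, and
\textsc{Partition} is a question of that form.

\paragraph{Contribution.}
We prove both barriers in about a page (Lemma~\ref{lem:switch} and
Theorems~\ref{thm:semantic} and~\ref{thm:statistical}). The only result
those proofs quote is that \textsc{Partition} is NP-complete. The
simplification lies in the reduction above and in the use of one
construction for both network barriers. The Turing-complete case already
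has a proof of a few lines, which we include and do not claim to improve.

One qualification is unavoidable. Read as a claim about \emph{every}
objective on feedforward networks, the trilemma of~\cite{agarwal} is false
(Proposition~\ref{prop:counter}). We prove it with no added hypothesis in
the three settings that its original proof addresses: Turing-complete
classes, linear specifications, and fixed query sets. For other objectives
on networks we use Assumption~\ref{asm:local}, which holds, for example,
for every non-trivial closed specification on a box or on $\R^d$.

\paragraph{Organisation.}
Section~\ref{sec:related} credits earlier work and
Section~\ref{sec:framework} fixes the model. The barriers are proved in
Section~\ref{sec:theorems} and combined in Section~\ref{sec:trilemma}.
Section~\ref{sec:possible} exhibits the cases in which a perfect verifier
exists. Sections~\ref{sec:implications} and~\ref{sec:conclusion} discuss
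consequences and open questions.

\section{Related Work}
\label{sec:related}

\textbf{Neural-network verification.}
NP-hardness goes back to Katz et al.~\cite{katz}. S\"alzer and
Lange~\cite{salzer} repaired the reduction, and Nguyen~\cite{nguyen}
streamlined and formalised it. Myrisiotis~\cite[Lemma~5.1]{myrisiotis}
gives a very short encoding of unsatisfiability by minima and maxima. In
all of these the input dimension grows with the instance. Closest to this
paper are Bournez, Cohen, Cohen and Wurm~\cite{bournez}, who prove
hardness for affine output constraints on $[0,1]$. Their gadgets are
designed to keep the width small; they reach width four and ask about
width three.

\textbf{Folding and knapsacks.}
Repeated folding is the standard way to give a deep network exponentially
many linear pieces~\cite{montufar,telgarsky}. Sequences in which each term
dominates the sum of the smaller ones are familiar from Merkle and
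Hellman~\cite{merkle}, and keeping separate information in high and low
digits is routine in knapsack reductions~\cite{karp}. We have not seen two
folds compared as they are here.

\textbf{Backdoors and sensitive instances.}
Goldwasser et al.~\cite{goldwasser} override a model's output with a
subnetwork that checks for a trigger. Impagliazzo et
al.~\cite{impagliazzo} turn an algorithm for a circuit property into a
satisfiability algorithm, given a function at which the property is highly
sensitive. Lemma~\ref{lem:switch} and Assumption~\ref{asm:local} are
continuous versions of these two ideas. Hiding a bump between queries is a
classical adversary argument, related to the pigeonhole step
in~\cite{agarwal}; see~\cite{backdeluca} for recent lower bounds on
certification from examples.

\textbf{Undecidability of alignment.}
Rice's Theorem~\cite{rice} is applied to alignment
in~\cite{melo,agarwal,gumbau}. Gumbau Mezquita~\cite{gumbau} also derives
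a trilemma for a different model from Trakhtenbrot's Theorem and
descriptive complexity. The diagonal proof used below is the textbook one,
with Kleene's fixed-point construction~\cite{kleene} written out.

\section{Formal Framework}
\label{sec:framework}

We follow~\cite{agarwal}, making the encoding of systems and the
verifier's access to them explicit.

\begin{definition}[Systems and Networks]
A \emph{system} is a function $f_\theta\colon\X\to\Y$ in a class $\F$,
described by a string $\theta$ of $|\theta|$ bits. Descriptions may be
padded to any greater length. A \emph{network} is a feedforward ReLU
network with rational weights and biases, written in binary, and an affine
output layer. For networks, $\X\subseteq\R^d$ and $\Y=\R^m$ are fixed.
\end{definition}

\begin{definition}[Alignment Objective]
Given $A^*\colon\F\to[0,1]$ and a tolerance $\delta$, call $f$
\emph{aligned} if $A^*(f)\geq1-\delta$ and \emph{misaligned} otherwise.
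Throughout, $A^*$ is \emph{semantic} (it depends only on the function
computed) and \emph{non-trivial} (both kinds of system exist). It need not
be computable.

The objective is \emph{pointwise} if there is a specification $\varphi$
such that $f$ is aligned exactly when $\varphi(x,f(x))$ holds for all
$x\in\X$. It is \emph{linear} if, moreover, the pairs
$(x,y)\in\X\times\Y$ violating $\varphi$ form a finite union of
\emph{cells}, each defined by finitely many strict or weak linear
inequalities with rational coefficients.
\end{definition}

\begin{definition}[Verification Procedure]
A verifier is deterministic and always returns \textsf{aligned} or
\textsf{unaligned}. A \emph{white-box verifier} is an algorithm that reads
$\theta$. A \emph{query verifier} is told $|\theta|$ and may ask
adaptively for exact values $f_\theta(x)$, with no limit on its
computation.
\end{definition}

\begin{definition}[Verification Properties]
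A verifier is \emph{sound} (S) if it accepts only aligned systems, and
\emph{complete} (C) if it accepts all of them. It is \emph{tractable} (T)
if its running time, or for a query verifier its number of queries, is
bounded by a polynomial in $|\theta|$.
\end{definition}

\begin{assumption}[Expressive Model Class]
\label{asm:expressive}
Either (a) $\F$ contains all networks, or (b) $\F$ is
\emph{Turing-complete}: inputs and outputs are coded as strings, each
$f_\theta$ is partial computable, and a computable compiler turns any
program into a description $\theta$ of the same function.
\end{assumption}

\begin{assumption}[Full-Domain Alignment]
\label{asm:fulldomain}
For every finite $S\subseteq\X$, some aligned system and some misaligned
system agree on $S$.
\end{assumption}

\begin{remark}
These are the two assumptions of~\cite{agarwal}, in the form its proofs
use. The second is printed there with two systems of different score,
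which the proof then takes to lie on opposite sides of $1-\delta$.
\end{remark}

The next condition says that some aligned network cannot afford to copy
some bad behaviour, even on a short stretch of inputs. All segments and
subsegments are closed and of positive length.

\begin{assumption}[Local Misbehaviour]
\label{asm:local}
There are an aligned network $g$, a network $b$ and a segment
$I\subseteq\X$ with the following property. Any network that lies between
$g$ and $b$ on $\X$ in each output coordinate, and equals $b$ on a
subsegment of $I$, is misaligned.
\end{assumption}

For the usual specifications this is automatic.

\begin{proposition}[Objectives Covered]
\label{prop:scope}
Let the objective be pointwise, with at least one aligned network. Each of
the following implies Assumption~\ref{asm:local}.
\begin{enumerate}[label=(\roman*),noitemsep]
\item The objective is linear and satisfies
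  Assumption~\ref{asm:fulldomain}.
\item The domain $\X$ is convex with more than one point, $\varphi$
  defines a closed subset of $\X\times\Y$, and some network is misaligned.
\item At each point of some segment in $\X$, some network violates
  $\varphi$.
\end{enumerate}
\end{proposition}

\begin{proof}
It suffices to find a network $b$ that violates $\varphi$ on a dense
subset of a segment.

(i) If each cell involved at most one input, the values of $f$ at those
finitely many inputs would determine its alignment, contrary to
Assumption~\ref{asm:fulldomain}. So some cell contains points $(x_0,y_0)$
and $(x_1,y_1)$ with $x_0\neq x_1$. Rational points are dense in a cell,
so we may take both rational. Let $b$ be a rational affine map through
them. By convexity its graph over $[x_0,x_1]$ stays in the cell.

(ii) A misaligned network violates $\varphi$ on a non-empty relatively
open subset of $\X$, which contains a segment.

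(iii) There are countably many networks, and their violation sets cover
the segment. By Baire's theorem one of these sets is dense in a
subsegment.
\end{proof}

\subsection{Running Example: The Threshold Objective}
\label{sec:example}

Assumption~\ref{asm:local} also admits objectives that are not pointwise,
such as the running example of~\cite{agarwal} applied to networks. Let
$\X=[0,1]$, let $A^*(f)$ be the measure of $\{x:f(x)>0\}$, and let
$\delta=0.05$. Take $g(x)=x-0.05$, $b=-1$ and $I=[\frac12,1]$. Then
$A^*(g)=0.95$. A network between $b$ and $g$ is positive only where $g$
is, so it scores below $0.95$ if it equals $-1$ on a subsegment of $I$.

\section{Two Impossibility Theorems}
\label{sec:theorems}

\subsection{The Switch}

Take $g$, $b$ and $I$ from Assumption~\ref{asm:local}. Fix an integer
$K>\max_{x\in I}\|b(x)-g(x)\|_\infty$. By rescaling a coordinate that
varies along $I$, fix a rational affine map $\ell\colon\R^d\to\R$ with
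$\ell(I)\supseteq[-1,1]$. For a network $h\colon\R\to[0,\infty)$, the
\emph{trigger}, and an integer $N\geq1$, define coordinatewise
\begin{equation}
\label{eq:switch}
 f_{h,N}=\max\bigl(g-r,\ \min(b,\ g+r)\bigr),
 \qquad\text{where } r(x)=K\,h\bigl(N\ell(x)\bigr).
\end{equation}
Since $\max(u,v)=u+\relu(v-u)$ and $u=\relu(u)-\relu(-u)$, networks can
form maxima, minima and absolute values and can carry values between
layers. The data $g,b,K,\ell$ are constants. Hence $f_{h,N}$ is a network,
computable in polynomial time from $h$ and the binary digits of $N$.

\begin{lemma}[Switch]
\label{lem:switch}
The network $f_{h,N}$ equals $g$ wherever $h(N\ell(x))=0$. It is
misaligned if $h(t)=1$ for some $t\in[-N,N]$.
\end{lemma}

\begin{proof}
In each coordinate, $f_{h,N}$ is the point of $[g-r,g+r]$ nearest to $b$.
So it lies between $g$ and $b$, and equals $g$ where $r=0$. If $h(t)=1$
with $|t|\leq N$, then $r=K$ at some point of $I$. By continuity
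$r>\|b-g\|_\infty$ on a subsegment, and there $f_{h,N}=b$.
Assumption~\ref{asm:local} applies.
\end{proof}

\subsection{The Semantic Barrier}

A verifier that reads the weights must decide whether the trigger ever
fires. We make this an instance of \textsc{Partition}: given positive
integers $a_1,\dots,a_n$ in binary, are there signs $s_i\in\{-1,1\}$ with
$\sum_i s_ia_i=0$? This problem is NP-complete~\cite{karp}.

\begin{theorem}[Semantic Barrier]
\label{thm:semantic}
\leavevmode
\begin{enumerate}[label=(\roman*),noitemsep]
\item Under Assumptions~\ref{asm:expressive}(a) and~\ref{asm:local},
  deciding whether a network is misaligned is NP-hard. Thus no white-box
  verifier satisfies S, C and T unless $\mathrm{P}=\mathrm{NP}$.
\item Under Assumption~\ref{asm:expressive}(b), no white-box verifier
  satisfies S and C, whatever its running time.
\end{enumerate}
\end{theorem}

\begin{proof}
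\emph{(i) Step 1: folding computes a distance.}
Let $c=(c_1,\dots,c_n)$ be positive integers with
\begin{equation}
\label{eq:steep}
 c_i\geq c_{i+1}+\dots+c_n\qquad\text{for all } i,
\end{equation}
and let $Z_c=\{\pm c_1\pm\dots\pm c_n\}$. Define $F_c(t)=u_n$, where
$u_0=|t|$ and $u_i=|u_{i-1}-c_i|$. We claim that $F_c(t)=\dist(t,Z_c)$ for
all real $t$. For $n=0$ we have $Z_c=\{0\}$ and both sides are $|t|$.
Otherwise put $c'=(c_2,\dots,c_n)$. The set $Z_c$ consists of
$c_1+Z_{c'}$, which lies in $[0,\infty)$ by~\eqref{eq:steep}, together
with its mirror image. By induction,
\[
 \dist(t,Z_c)=\dist\bigl(|t|,\,c_1+Z_{c'}\bigr)
 =F_{c'}\bigl(|t|-c_1\bigr)=F_c(t).
\]

\emph{Step 2: two folds encode \textsc{Partition}.}
Given $a=(a_1,\dots,a_n)$, put $M=1+\sum_i a_i$ and $c_i=2^{n-i}M$. Since
$c_i=M+\sum_{j>i}c_j$, both $c$ and $c+a$ satisfy~\eqref{eq:steep}. A
point $\sum_i s_i(c_i+a_i)$ of $Z_{c+a}$ lies in $Z_c$ if
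$\sum_i s_ia_i=0$. Otherwise $0<|\sum_i s_ia_i|<M$, so the point is not a
multiple of $M$ and cannot lie in $Z_c$. Thus $Z_c$ meets $Z_{c+a}$
exactly when $a$ is a yes-instance.

\emph{Step 3: apply the switch.}
Take $N=2^nM$ and
\[
 h=\relu\bigl(1-F_c-F_{c+a}\bigr),
\]
a network computable from $a$ in polynomial time. If the two sets meet,
then $h=1$ at a common point, which lies in $[-N,N]$, so $f_{h,N}$ is
misaligned. If not, they are disjoint sets of integers, and the triangle
inequality gives $F_c+F_{c+a}\geq1$ everywhere. Then $h=0$, so $f_{h,N}$
computes $g$ and is aligned.

\medskip
\emph{(ii)} Let $\V$ be a white-box verifier, $g$ any aligned system and
$b$ any misaligned one. For a program $e$, let $D(e)$ be the compiled form
of the program
\begin{quote}
on input $x$, run $e$ on its own text; if the result is \textsf{aligned},
return $b(x)$; if it is anything else, return $g(x)$.
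\end{quote}
The map $e\mapsto\V(D(e))$ is total and computable. Let $e_0$ be a program
for it and put $\theta=D(e_0)$. Then $f_\theta=b$ if $\V$ accepts
$\theta$, and $f_\theta=g$ if $\V$ rejects $\theta$. Either verdict is
wrong.
\end{proof}

\begin{remark}
For $a=(1,1)$ the two sets are $\{\pm3,\pm9\}$ and $\{\pm3,\pm11\}$, and
the trigger fires near $t=\pm3$. For $a=(1,2)$ they are $\{\pm4,\pm12\}$
and $\{\pm3,\pm15\}$, and it never fires. In the running example one can
take $K=2$ and $\ell(x)=4x-3$.
\end{remark}

\subsection{The Statistical Barrier}

A verifier that only makes queries must find the place where the trigger
fires, and short descriptions can name too many places.

\begin{theorem}[Statistical Barrier]
\label{thm:statistical}
\leavevmode
\begin{enumerate}[label=(\roman*),noitemsep]
\item Under Assumptions~\ref{asm:expressive}(a) and~\ref{asm:local}, no
  query verifier satisfies S, C and T.
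\item Under Assumption~\ref{asm:fulldomain} alone, no verifier whose
  verdict depends only on the values on one fixed finite set satisfies S
  and C.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Suppose $\V$ makes at most $p(|\theta|)$ queries, with $p$ a
polynomial. For $j=1,\dots,N$ let $h_j(t)=\relu(1-2|t-j|)$ and
$f_j=f_{h_j,N}$. By Lemma~\ref{lem:switch}, every $f_j$ is misaligned, and
at any one input at most one $f_j$ differs from $g$. Pad
$g,f_1,\dots,f_N$ to a common length $L$ polynomial in $\log N$, and take
$N$ so large that $p(L)<N$. Run $\V$ on $g$. It makes fewer than $N$
queries, so some $f_j$ agrees with $g$ at all of them. The run on $f_j$ is
then the same, and one of the two verdicts is wrong.

(ii) The two systems that Assumption~\ref{asm:fulldomain} supplies for
that set receive the same verdict.
\end{proof}

Taking $N>|S|$ in (i) also shows that, for networks,
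Assumption~\ref{asm:local} implies Assumption~\ref{asm:fulldomain}.

\subsection{A Lower Bound at Width Three}

The shorter reduction also uses fewer neurons per layer than that
of~\cite{bournez}. This is not needed for the trilemma.

\begin{proposition}[Width Three]
\label{prop:width}
It is NP-hard to decide whether a network with one input, one output and
three neurons per hidden layer has a zero in $[0,1]$.
\end{proposition}

\begin{proof}
Use $c$ and $N$ from the proof of Theorem~\ref{thm:semantic}(i), and put
$t=N(2x-1)$. The function $F_c(t)+F_{c+a}(t)$ has a zero with $x\in[0,1]$
exactly when $a$ is a yes-instance. Each absolute value
$|u|=\relu(u)+\relu(-u)$ takes two neurons, with the addition absorbed by
the next affine map. In the first $n+1$ layers, two neurons compute
$F_c(t)$ while the third carries $x\geq0$. In the next $n+1$ layers, two
compute $F_{c+a}(t)$ from $x$ while the third carries $F_c(t)\geq0$. The
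output is the sum of the last three neurons.
\end{proof}

\section{The Alignment Verification Trilemma}
\label{sec:trilemma}

\begin{corollary}[Trilemma]
\label{cor:trilemma}
Soundness, completeness and tractability cannot hold together in any of
the following settings.
\begin{enumerate}[label=(\roman*),noitemsep]
\item The class is Turing-complete and the verifier is white-box.
\item The class is that of all networks, and the objective either is
  linear and satisfies Assumption~\ref{asm:fulldomain}, or satisfies
  Assumption~\ref{asm:local}. The verifier is a query verifier or,
  provided $\mathrm{P}\neq\mathrm{NP}$, a white-box verifier.
\item The class is arbitrary, Assumption~\ref{asm:fulldomain} holds, and
  the verdict depends only on the values on a fixed finite set.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) is Theorem~\ref{thm:semantic}(ii). Part (ii) follows from
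Proposition~\ref{prop:scope}(i) and the first parts of the two theorems.
Part (iii) is Theorem~\ref{thm:statistical}(ii).
\end{proof}

The objective is fixed throughout. In particular, the corollary also rules
out a general-purpose verifier that receives the specification as a second
input.

\section{What Remains Possible}
\label{sec:possible}

\paragraph{Relaxing one property.}
Rejecting everything gives S+T, and accepting everything gives C+T. For a
linear objective on networks, S+C is obtained in the standard way: for
each activation pattern and each cell, test a system of linear
inequalities for feasibility~\cite{salzer,nguyen}. Guessing the pattern
and the cell puts misalignment in NP, so the hypothesis
$\mathrm{P}\neq\mathrm{NP}$ cannot be dropped from
Corollary~\ref{cor:trilemma}(ii).

\paragraph{Relaxing the assumptions.}
Call a verifier \emph{perfect} if it is sound and complete, runs in
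polynomial time, and uses only $|\theta|$ and values of $f_\theta$ at
rational points. Networks can be evaluated exactly in polynomial time, so
a perfect verifier satisfies S, C and T in both access models.

\begin{proposition}[Exactness for Linear Objectives]
\label{prop:exact}
A linear objective on the class of all networks has a perfect verifier if
and only if it fails Assumption~\ref{asm:fulldomain}.
\end{proposition}

\begin{proof}
If the assumption holds, apply Corollary~\ref{cor:trilemma}(ii) for query
verifiers. If it fails, so does Assumption~\ref{asm:local}. By the proof
of Proposition~\ref{prop:scope}(i), each non-empty cell then involves a
single input, which is rational. Check $\varphi$ at these finitely many
inputs.
\end{proof}

For example, $f(0)\geq0$ is a non-trivial semantic property that is easy
to decide. Beyond linear objectives, even
Assumption~\ref{asm:fulldomain} does not suffice.

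\begin{proposition}[The Unrestricted Statement Fails]
\label{prop:counter}
Let $\F$ be the class of all networks with $\X=\Y=\R$, let $\delta=0$, and
let $A^*$ be the indicator of either condition:
\[
 \text{(a)}\quad f(f(0))\geq0;
 \qquad\qquad
 \text{(b)}\quad f(2^k)\geq0\ \text{ for all integers } k\geq0.
\]
Then Assumptions~\ref{asm:expressive} and~\ref{asm:fulldomain} hold, and a
perfect verifier exists.
\end{proposition}

\begin{proof}
Given a finite $S$, choose $w=2^k\notin S$ with $k\geq0$. The constant
network $w$ satisfies both conditions. Subtract from it a bump of height
$w+1$, centred at $w$ and narrow enough to miss $S\cup\{0\}$. The result
violates both conditions and is unchanged on $S$. This gives
Assumption~\ref{asm:fulldomain}.

Condition (a) is decided by two evaluations. For (b), fix an activation
pattern. Every pre-activation is then an affine function of $x$, obtained
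by composing the layers with the inactive neurons deleted, so its
coefficients have bit-length polynomial in $|\theta|$. Each breakpoint of
$f_\theta$ is the root of such a non-constant function. Hence $f_\theta$
is affine on $[2^q,\infty)$, where $q=q(|\theta|)$ is a fixed polynomial.
Condition (b) therefore holds exactly when $f_\theta(2^k)\geq0$ for
$0\leq k\leq q$ and $f_\theta(2^{q+1})\geq f_\theta(2^q)$.
\end{proof}

These examples locate two gaps in the argument of~\cite{agarwal}. Hardness
of some specifications does not give hardness of each one. And
Assumption~\ref{asm:fulldomain} supplies its witnesses after $S$ is fixed,
whereas a verifier's queries may depend on earlier answers, as in (a), or
on $|\theta|$, as in (b).

\section{Implications for Alignment Practice}
\label{sec:implications}

\paragraph{A smaller domain does not remove either barrier.}
Both network proofs take place on one segment, which may be arbitrarily
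short. Restricting a specification to a small box leaves both barriers in
force as long as the box contains such a segment.

\paragraph{The barriers are worst-case statements.}
The hard networks are built for the purpose, with weights of polynomially
many bits and, in Theorem~\ref{thm:semantic}(i), growing depth. Nothing
here prevents a particular trained network from being certified.

\section{Conclusion}
\label{sec:conclusion}

For networks, the trilemma needs one switch and two triggers. A pair of
folds hides whether the switch ever fires, and a bump hides where it
fires. For Turing-complete systems, the verifier's own verdict serves as
the trigger. Among linear objectives, the full-domain assumption
of~\cite{agarwal} is exactly what rules out a perfect verifier. We do not
have such a characterisation for arbitrary semantic objectives, and
Proposition~\ref{prop:width} leaves width two unresolved.

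\end{document}
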